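\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\simp}{\Delta_{n^2}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\greedy}{\texttt{GMWM}}

\title{Graph Matching via the faces of the simplex:\\ dimension-free conditioning and recovery at constant noise}
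\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxations of Graph Matching to the unit simplex and to the Birkhoff polytope minimize $\|AX-XB\|_F^2$ over nonnegative matrices. This objective is extremely ill-conditioned, and Araya and Tyagi suggested that nonnegativity makes up for it by acting as a regularizer. We prove a strong form of this principle for the correlated Gaussian Wigner model with noise $\sigma\le1$. With high probability, the random objective is within constant factors of its expectation on the whole nonnegative cone, and on the linear span of every face of the simplex that omits a constant fraction of the entries.

Two consequences follow. First, for $\sigma\ge n^{-1/2}$, projected gradient descent solves the unregularized simplex relaxation at the linear rate $1-c\sigma^2$, independently of the number $n$ of vertices. The same holds for the Birkhoff relaxation when $\sigma$ is also below a constant. Second, on the face reached by one projected gradient step, the Hessian has an isolated bottom eigenvector close to the hidden permutation. This gives exact recovery at constant noise with $O(\log n)$ gradient evaluations, even when the noise is chosen adversarially with small operator norm.

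The main tool is a structure theorem: the entries of every traceless matrix with $AX\approx XB$ are distributed like a Gaussian bilinear form.
\end{abstract}

\section{Introduction}

In the Graph Matching problem we observe the weighted adjacency matrices $A,B\in\R^{n\times n}$ of two graphs and look for the relabeling of the vertices that best aligns them. This amounts to minimizing
\[
E(X):=\|AX-XB\|_F^2
\]
over permutation matrices, an instance of the NP-hard quadratic assignment problem. We write
\[
L(X):=AX-XB,\qquad H(X):=L(L(X))=A^2X+XB^2-2AXB .
\]
The map $L$ is self-adjoint, so $E(X)=\langle X,H(X)\rangle_F$. We study the correlated Gaussian Wigner model, in which $B$ is a relabeling of $A$ by a hidden permutation $X^*$, plus noise of size $\sigma$ (see Section \ref{sec:models}).

\paragraph{Convex relaxations and their conditioning.}
A convex relaxation replaces the permutations, up to scaling, by a convex set $\calK$:
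\begin{equation}\label{eq:relax}
\min_{X\in\calK}E(X).
\end{equation}
The eigenvalues of $H$ are the numbers $(\lambda_k-\mu_l)^2$, where $\lambda_k$ and $\mu_l$ are the eigenvalues of $A$ and $B$. For every small fixed $w$, the number of them below $w^2$ is of order $wn^2$. The hidden permutation is thus one direction in a huge space on which $E$ almost vanishes. The GRAMPA algorithm \cite{FMWX} takes $\calK$ to be a hyperplane and compensates with a ridge penalty. It recovers $X^*$ when $\sigma=O(1/\log n)$.

\paragraph{The role of positivity.}
Araya and Tyagi \cite{AT} proposed to drop the penalty and to take for $\calK$ the unit simplex, which contains the rescaled Birkhoff polytope:
\[
\simp:=\{X\ge0:\ones^TX\ones=1\},\qquad
\calB_n:=\{X\ge0:X\ones=X^T\ones=\ones/n\}.
\]
They argued that the constraints $X\ge0$ have an effect similar to the penalty, and their experiments support this. Their recovery theorems concern $\sigma=0$, or the population dynamics in which $E$ is replaced by its expectation. They ask for guarantees under noise, and whether convex relaxations can get past the bound for GRAMPA.

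The population objective is very simple. Let $X^\circ$ be the component of $X$ orthogonal to $X^*$. The formula for $\E H$ in \cite{AT} gives
\begin{equation}\label{eq:pop}
\E\,E(X)=(1+O(1/n))\big(2\|X^\circ\|_F^2+\sigma^2\|X\|_F^2\big).
\end{equation}
It has only one soft direction, namely $X^*$. We show that positivity restores this picture for the random objective, uniformly in $X$.

\paragraph{Contributions.}
All the statements below hold with high probability.
\begin{itemize}
\item We determine the distribution of the entries of every traceless matrix with $AX\approx XB$ (Theorem \ref{thm:gauss}). We deduce that $E(X)\asymp\|X^\circ\|_F^2+\sigma^2\|X\|_F^2$ for all $X\ge0$, and also for all $X$ that vanish on a constant fraction of their entries (Theorem \ref{thm:pos}). The set of zeros may depend arbitrarily on the data.

\item For $n^{-1/2}\le\sigma\le1$, we prove that the simplex relaxation has quadratic growth with constant $c\sigma^2$, as if a ridge penalty of that size were present (Theorem \ref{thm:growth}). Projected gradient descent therefore reaches relative error $\epsilon$ in $O(\sigma^{-2}\log(1/(\sigma\epsilon)))$ iterations, a number that does not involve $n$. The same holds for the Birkhoff relaxation when $\sigma$ is below a constant.

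\item We prove that on the face exposed by one projected gradient step, $H$ has a constant spectral gap and its bottom eigenvector is close to a multiple of $X^*$. Gradient descent on that face, followed by rounding, recovers $X^*$ exactly at a constant noise level in $O(\log n)$ iterations (Theorem \ref{thm:rec}). The noise may be any symmetric matrix of small operator norm, chosen after seeing $A$.
\end{itemize}
We do not determine the noise level up to which the minimizer of \eqref{eq:relax} itself rounds to $X^*$. The constants given by our proofs are very small, and we have not tried to optimize them.

\subsection{Related work}
\paragraph{Convex relaxations.}
Varma, Waldspurger and Massouli\'e \cite{VWM} and Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW} showed that the Birkhoff minimizer is close to the hidden permutation in Frobenius norm when $\sigma=o(n^{-1/2}/\log^4n)$, and far from it when $\sigma\ge n^{-1/2+\epsilon}$. Theorem \ref{thm:growth} covers the second regime. The test matrix in Lemma \ref{lem:mult} is a variant of the band projection of the all-ones matrix used in \cite{MVVW}.

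\paragraph{Convergence rates.}
The bounds quoted in \cite{AT} give an absolute error $O(1/\sqrt N)$ after $N$ iterations. Since the optimal value is $O(n^{-2})$, they are uninformative until $N$ is polynomial in $n$. Linear convergence under quadratic growth is classical \cite{NNG}, so our task is to bound the growth constant independently of $n$. That nonnegativity can replace a penalty is known in sparse regression \cite{SH}, where it comes from a condition on the Gram matrix of the design.

\paragraph{Other algorithms at constant noise.}
Ding and Li \cite{DL} match Gaussian matrices in polynomial time at any constant correlation by growing vertex signatures from seeds. For Erd\H{o}s--R\'enyi graphs, see \cite{MRT,MWXY}. The algorithm of \cite{DL} tolerates more random noise than ours. The point of Theorem \ref{thm:rec} is that gradient steps on $E$ suffice, and that the noise need not be random. Eigenvector computations restricted to a list of candidate pairs are a known heuristic \cite{LH}. Our last rounding step is the projected power step of \cite{ABT}.

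\paragraph{Almost eigenvectors.}
Backhausz and Szegedy \cite{BS} used entropy inequalities to show that the entries of every almost eigenvector of a random regular graph are nearly Gaussian. Rudelson and Vershynin \cite{RV} proved that eigenvectors of random matrices carry mass on every large set of coordinates. Theorems \ref{thm:gauss} and \ref{thm:pos} are analogues of these results for $L$. The new difficulty is that $L$ acts in dimension $n^2$ but has only $O(n^2)$ random parameters. We handle it with the coordinatewise coupling behind Talagrand's transportation inequality \cite{Tal}.

\subsection{Notation}
We write $\ones$ and $J$ for the all-ones vector and matrix, $\odot$ for the entrywise product and $\|\cdot\|$ for the operator or Euclidean norm. Inequalities, absolute values, positive and negative parts, and the test functions $\psi$ act entrywise on matrices. The average of the entries of a vector or matrix $M$ is $\Av M$, and $\|M\|_{(p)}:=(\Av|M|^p)^{1/p}$. The decreasing sequence of singular values is $s(M)$. We often use Mirsky's inequality $\|s(M)-s(M')\|\le\|M-M'\|_F$. For a finite sequence $s$ we let
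\[
\zeta_s:=\sum_ks_k\xi_k\xi_k',
\]
where the $\xi_k,\xi_k'$ are independent standard Gaussians. The letters $c,C$ denote positive absolute constants that may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. The noise $\sigma$ may depend on $n$; other parameters are fixed unless stated otherwise.

\section{Algorithms}

\subsection{Projected gradient descent and greedy rounding}
As in \cite{AT}, we absorb the factor $2$ in $\nabla E=2H$ into the step size $\gamma$. Projected gradient descent (PGD) for \eqref{eq:relax} is then
\begin{equation}\label{eq:pgd}
X^{(0)}=J/n^2,\qquad X^{(k+1)}=\proj_\calK\big(X^{(k)}-\gamma H(X^{(k)})\big).
\end{equation}
For $\calK=\simp$, the projection adds a common constant to all the entries and takes positive parts.

The greedy rounding $\greedy(M)$ selects a largest entry of $M$, deletes its row and column, and repeats. It returns the permutation matrix formed by the selected positions. Ties are broken arbitrarily.

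\subsection{Gradient descent on a face}
A set $S\subseteq[n]^2$ determines the face of $\simp$ made of the matrices supported on $S$. We denote its indicator matrix by $J_S$. The restriction of $H$ to the linear span of this face is
\[
H_S(Y):=J_S\odot H(Y),\qquad Y\text{ supported on }S .
\]
Algorithm \ref{alg:face} uses one PGD step to choose a face. It then runs gradient descent in the span of that face, where the component that decays most slowly eventually dominates.

\begin{algorithm}
\caption{Gradient descent on a face}\label{alg:face}
\begin{algorithmic}[1]
\Require $A,B\in\R^{n\times n}$, a step size $\gamma>0$ and $N\in\mathbb N$.
\Ensure A permutation matrix.
\State Compute $X^{(1)}$ from \eqref{eq:pgd} with $\calK=\simp$, and let $S$ be its support.
\State Let $Y^{(0)}$ have independent standard Gaussian entries on $S$ and zeros elsewhere.
\For{$k=0$ to $N-1$}
\State $Y^{(k+1)}=Y^{(k)}-\gamma H_S(Y^{(k)})$
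\EndFor
\State $\Pi=\greedy(|Y^{(N)}|)$
\State\Return $\greedy(A\Pi B)$
\end{algorithmic}
\end{algorithm}

\begin{remark}[Complexity]
Algorithm \ref{alg:face} uses $O(N)$ products of $n\times n$ matrices and three sorts of $n^2$ numbers.
\end{remark}

\subsection{Generative models}\label{sec:models}
\paragraph{Correlated Gaussian Wigner (CGW) model.}
A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. In the CGW model, $B={X^*}^TAX^*+\sigma Z$, where $A,Z$ are independent GOE matrices. We take $\sigma\in[0,1]$.

We use the following standard facts \cite{AGZ}. The GOE is invariant under orthogonal conjugation. Its spectrum follows the semicircle law, whose density is at most $1/\pi$, and its norm is $2+o(1)$ w.h.p. Since $B/\sqrt{1+\sigma^2}$ is GOE, we may assume throughout that
\[
\|A\|,\|Z\|\le5/2,\qquad\|B\|\le3,\qquad\|Z\|_F\le2\sqrt n,\qquad\|L\|\le6 .
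\]

\paragraph{Adversarial model.}
In Section \ref{sec:rec} we take instead $B={X^*}^T(A+D)X^*$, where $A$ is GOE and $D$ is any symmetric matrix with $\|D\|\le\epsilon$. This contains the CGW model with $\sigma\le\epsilon/3$, w.h.p.

\medskip
All our statements are equivariant under relabeling of $B$, so we assume from now on that $X^*=\id$. Thus $Y^\circ=Y-\frac{\Tr Y}n\id$. In view of \eqref{eq:pop}, we define
\[
\|Y\|_\sigma:=\|Y^\circ\|_F+\sigma\|Y\|_F .
\]

\section{Theoretical results}
Section \ref{sec:gauss} proves the structure theorem, and Section \ref{sec:pos} turns it into lower bounds on $E$. These are applied to the convex relaxations in Section \ref{sec:growth} and to Algorithm \ref{alg:face} in Section \ref{sec:rec}.

\subsection{The entries of approximate solutions of $AY=YB$}\label{sec:gauss}

\begin{theorem}\label{thm:gauss}
Let $A,B$ follow the CGW model. Fix $\epsilon\in(0,1)$ and a $1$-Lipschitz function $\psi:\R\to\R$. With high probability, every matrix $Y$ with
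\begin{equation}\label{eq:adm}
\Tr Y=0,\qquad\|Y\|_F=1,\qquad\|AY-YB\|_F\le\epsilon^{36}
\end{equation}
satisfies
\[
\big|\Av\psi(nY)-\E\psi(\zeta_{s(Y)})\big|\le C\epsilon .
\]
\end{theorem}

A direct union bound cannot work. The matrices in \eqref{eq:adm} fill a space whose dimension is proportional to $n^2$, while a fixed matrix of rank one offers only $O(n)$ random parameters. We will instead treat the singular vectors in decreasing order of singular value, and charge the first $t$ of them only for their own entropy.

\begin{proof}
We may assume that $\psi(0)=0$ and that $\epsilon$ is smaller than an absolute constant. Set
\[
\beta=\epsilon^2,\qquad\theta=\epsilon^6,\qquad\eta=\epsilon^{12},
\]
and call $Y$ admissible if it satisfies \eqref{eq:adm}. The law of $(A,B)$ is invariant under simultaneous conjugation. We can therefore write $A=OA_0O^T$ and $B=OB_0O^T$, where $O$ is uniform on $SO(n)$ and $(A_0,B_0)$ is a CGW pair independent of $O$.

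With high probability, $A_0$ and $B_0$ have norm at most $3$, and each has at most $\eta n$ eigenvalues in any interval of length $2\eta$. We fix such a pair. Let $P_a$ and $Q_a$ be their spectral projections on $I_a=[a\eta,(a+1)\eta)$, for $a\in\mathbb Z$. The following lemma, proved in Appendix \ref{app:diag}, is the only place where $\Tr Y=0$ is used.

\begin{lemma}\label{lem:diag}
With high probability, every admissible $Y$ satisfies $\sum_iY_{ii}^2\le C\epsilon^6$.
\end{lemma}

\paragraph{Discretizing the singular value decomposition.}
Let $\mathcal S$ be the union of the unit spheres of the ranges of the projections $P_a+P_{a+1}$ and $Q_a+Q_{a+1}$. For large $n$, it has a $\theta$-net $\mathcal N$ with
\begin{equation}\label{eq:net}
|\mathcal N|\le(C/\eta)(3/\theta)^{\eta n}\le e^{\theta n}.
\end{equation}
This net does not depend on $O$.

Let $Y$ be admissible and put $Y_0=O^TYO$. Expand $Y_0$ in the eigenbasis of $A_0$ on the left and of $B_0$ on the right. Its coefficients satisfy $\sum_{k,l}(\lambda_k-\mu_l)^2y_{kl}^2\le\eta^6$. Choose $x$ uniformly in $[0,\eta)$, and delete $y_{kl}$ unless $\lambda_k$ and $\mu_l$ lie in the same interval $I_a+x$. The expected sum of the deleted squares is at most
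\[
\sum_{k,l}y_{kl}^2|\lambda_k-\mu_l|/\eta\le\eta^2 .
\]
Hence, for some $x$, the remaining matrix is within $\eta$ of $Y_0$. It is a sum of blocks with orthogonal row and column spaces, so it has a singular value decomposition whose vectors lie in $\mathcal S$.

Now delete the singular values below $\theta/\sqrt n$, and round the others down to powers of $1-\theta$. We obtain
\begin{equation}\label{eq:svd}
\|Y_0-U\diag(s)V^T\|_F\le3\theta,
\end{equation}
where $s_1\ge\dots\ge s_r>0$, $\|s\|\le1$, and $U,V$ have orthonormal columns $u_k,v_k\in\mathcal S$. The $s_k$ take $O(\log n)$ possible values, so there are $\exp(O(\log^2n))$ possible sequences $s$. By Mirsky's inequality,
\begin{equation}\label{eq:mirsky}
|\E\psi(\zeta_s)-\E\psi(\zeta_{s(Y)})|\le3\theta .
\end{equation}

\paragraph{Conditioning on failure.}
Suppose that, with probability at least $1/n$, the conclusion of Lemma \ref{lem:diag} holds and some admissible $Y$ satisfies
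\[
\Av\psi(nY)>\E\psi(\zeta_{s(Y)})+C_0\epsilon .
\]
On this event choose $Y,U,V,s$ as measurable functions of $O$. By the pigeonhole principle, $s$ equals a fixed sequence on a subevent $\Omega_0$ of probability $e^{-o(n)}$. We will show that, for large $n$,
\begin{equation}\label{eq:goal}
\big|\E[\Av\psi(nY)\mid\Omega_0]-\E\psi(\zeta_s)\big|\le C\epsilon .
\end{equation}
By \eqref{eq:mirsky}, this is a contradiction when $C_0$ is a large absolute constant. Applying the result to $\psi$ and $-\psi$ then proves the theorem.

\paragraph{Passing to a Gaussian block.}
Let $m=\lfloor\beta n\rfloor$, and let $\iota$ be a uniformly random sequence of $2m$ distinct indices. Let $W$ have the law of $G_0G_0^T$, where $G_0$ is a $2m\times n$ matrix with independent $N(0,1/n)$ entries. We take $\iota,W,O$ independent. Denote by $O_\iota$ the rows of $O$ indexed by $\iota$, and by $Y_\iota=O_\iota Y_0O_\iota^T$ the corresponding principal submatrix of $Y$. By the polar decomposition of a Gaussian matrix,
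\[
G=\begin{pmatrix}G_1\\G_2\end{pmatrix}:=W^{1/2}O_\iota,\qquad G_1,G_2\in\R^{m\times n},
\]
has the same unconditional law as $G_0$.

The singular values of $G_0$ are within $\sqrt{2\beta}+o(1)$ of $1$ w.h.p. \cite{DS}. Hence the event
\[
\Omega:=\Omega_0\cap\{\|W^{1/2}-\id\|\le2\epsilon\}
\]
has probability $e^{-o(n)}$. We write $\E_\Omega$ for the expectation given $\Omega$. Given $\Omega$, the matrix $Y$ has the same law as given $\Omega_0$, and $\iota$ is still uniform and independent of $Y$. By Lemma \ref{lem:diag},
\[
\E_\Omega\|Y_\iota\|_F^2\le4\beta^2+C\beta\epsilon^6\le C\beta^2 .
\]
Since $GY_0G^T=W^{1/2}Y_\iota W^{1/2}$, it follows that $\E_\Omega\|GY_0G^T-Y_\iota\|_F\le C\epsilon\beta$.

For $M\in\R^{m\times m}$ put $\Psi(M)=\Av\psi(nM)$. This function is $(n/m)$-Lipschitz for the Frobenius norm. Each entry of the upper right block of $Y_\iota$ is a uniformly chosen off-diagonal entry of $Y$. Moreover, the diagonal of $Y$ contributes at most $n^{-1/2}$ to $\Av\psi(nY)$. Together with \eqref{eq:svd}, this gives
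\begin{equation}\label{eq:block}
\big|\E_\Omega\Av\psi(nY)-\E_\Omega\Psi\big(G_1U\diag(s)(G_2V)^T\big)\big|\le C\epsilon .
\end{equation}

\paragraph{Coupling with independent Gaussians.}
Let $z_k=(G_1u_k,G_2v_k)\in\R^{2m}$. If $U,V$ were fixed and there were no conditioning, these would be independent Gaussian vectors. The next claim bounds the effect of the selection at all ranks at once.

\begin{claim}\label{claim:couple}
Given $\Omega$, one can construct independent $N(0,\id/n)$ vectors $g_1,\dots,g_r\in\R^{2m}$ such that
\[
\sum_{k\le t}\E_\Omega\|z_k-g_k\|^2\le C\theta t\qquad\text{for every }t\le r.
\]
\end{claim}

\begin{proof}
Let $u_k',v_k'\in\mathcal N$ be within $\theta$ of $u_k,v_k$. Let $\chi_1,\dots,\chi_r$ be $N(0,\id/n)$ vectors, independent of each other and of everything else, and set
\[
z_k'=(G_1u_k',G_2v_k')+\theta\chi_k .
\]
Then $\E_\Omega\|z_k-z_k'\|^2\le C\theta^2$. Fix $t\le r$. Let $q$ be the density of $z=(z_1',\dots,z_t')$ given $\Omega$, and let $\varphi$ be the $N(0,\id/n)$ density on $\R^{2mt}$. We first show that
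\begin{equation}\label{eq:kl}
\KL(q\,\|\,\varphi)\le C\theta nt .
\end{equation}

By \eqref{eq:net}, the label $b=(u_k',v_k')_{k\le t}$ takes at most $e^{2\theta nt}$ values. Let $p_b$ be the Gaussian density that $z$ would have with $b$ held fixed and no conditioning. Given $\Omega$, the joint density of $(b,z)$ satisfies $q(b,z)\le p_b(z)/\prob(\Omega)$. Write $q(z)=q(b,z)/q(b\mid z)$, and bound the conditional entropy of $b$ by the logarithm of its number of values. This yields
\begin{equation}\label{eq:kl2}
\KL(q\,\|\,\varphi)\le\log\frac1{\prob(\Omega)}+2\theta nt+\E_\Omega\log\frac{p_b(z)}{\varphi(z)} .
\end{equation}

The first term is $o(n)$. The last term is the sum of two contributions, from $G_1$ and from $G_2$, which are bounded in the same way. Arrange the first $m$ coordinates of $z_1',\dots,z_t'$ as the $m\times t$ matrix $\widetilde G\widetilde U$, where
\[
\widetilde G=(G_1\ \ \Xi),\qquad\widetilde U=\begin{pmatrix}u_1'\ \cdots\ u_t'\\\theta\,\id\end{pmatrix},
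\]
and $\Xi$ contains the first $m$ coordinates of $\chi_1,\dots,\chi_t$. Put $\Sigma=\widetilde U^T\widetilde U$ and $R=\widetilde U\Sigma^{-1/2}$. Under $p_b$, the rows of this matrix are independent $N(0,\Sigma/n)$ vectors. Its contribution to $\log(p_b/\varphi)$ is therefore
\begin{equation}\label{eq:ratio}
-\frac m2\log\det\Sigma+\frac n2\big(\|\widetilde G\widetilde U\|_F^2-\|\widetilde GR\|_F^2\big).
\end{equation}

The matrix $\widetilde U$ is within $\theta\sqrt{2t}$, in Frobenius norm, of a matrix with orthonormal columns. Its singular values $\rho_j$ thus satisfy
\[
\|\widetilde U-R\|_F^2=\sum_j(\rho_j-1)^2\le2\theta^2t,\qquad\rho_j\ge\theta .
\]
At most $8\theta^2t$ of them are below $1/2$, and the others satisfy $\log(1/\rho_j)\le2|\rho_j-1|$. Hence
\[
-\log\det\Sigma\le16\theta^2t\log(1/\theta)+C\theta t\le C\theta t .
\]
The bracket in \eqref{eq:ratio} is at most
\[
\|\widetilde G\|^2\|\widetilde U-R\|_F(\|\widetilde U\|_F+\|R\|_F)\le C\|\widetilde G\|^2\theta t .
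\]
Finally, $\E_\Omega\|\widetilde G\|^2\le C$, because $\|G_1\|\le2$ on $\Omega$ and $\Xi$ is independent of $\Omega$. Inserting these bounds in \eqref{eq:kl2} proves \eqref{eq:kl}.

We now use Talagrand's inequality in dimension one \cite{Tal}. It states that the monotone coupling $(x,g)$ of a law $\nu$ on $\R$ with $N(0,1/n)$ satisfies
\[
\E(x-g)^2\le\tfrac2n\KL(\nu\,\|\,N(0,1/n)).
\]
List the scalar coordinates of $z_1',\dots,z_r'$ in order. To each one, apply the increasing map that sends its conditional law, given $\Omega$ and the previous coordinates, to $N(0,1/n)$. The resulting variables are independent, and they form the vectors $g_k$. This construction does not depend on $t$. By the chain rule for relative entropy and \eqref{eq:kl},
\[
\sum_{k\le t}\E_\Omega\|z_k'-g_k\|^2\le\tfrac2n\KL(q\,\|\,\varphi)\le C\theta t
\]
for every $t$. The claim follows.
\end{proof}

\paragraph{Concluding the proof.}
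The weights $s_k^2$ are deterministic and decreasing, and their sum is at most $1$. Summation by parts in Claim \ref{claim:couple} gives
\[
\sum_ks_k^2\,\E_\Omega\|z_k-g_k\|^2\le C\theta .
\]
Let $\Gamma_1,\Gamma_2\in\R^{m\times r}$ be the upper and lower halves of $(g_1\cdots g_r)$. We have
\begin{multline*}
\|G_1U\diag(s)(G_2V)^T-\Gamma_1\diag(s)\Gamma_2^T\|_F\\
\le\|G_2\|\,\|(G_1U-\Gamma_1)\diag(s)\|_F+\|\Gamma_1\|\,\|(G_2V-\Gamma_2)\diag(s)\|_F .
\end{multline*}
Since $\E_\Omega\|\Gamma_1\|^2\le C$, the right side has mean at most $C\sqrt\theta$. Replacing the first matrix by the second thus changes the mean of $\Psi$ by at most $C\sqrt\theta/\beta=C\epsilon$. Every entry of $n\Gamma_1\diag(s)\Gamma_2^T$ has the law of $\zeta_s$. Together with \eqref{eq:block}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Positivity as a regularizer}\label{sec:pos}
The law of $\zeta_s$ is symmetric and puts little mass near zero. A matrix covered by Theorem \ref{thm:gauss} can therefore be neither nonnegative off the diagonal nor small on a large set.

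\begin{theorem}\label{thm:pos}
Let $A,B$ follow the CGW model with $\sigma\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item With high probability, every $X\ge0$ satisfies
\[
c\|X\|_\sigma\le\|AX-XB\|_F\le6\|X\|_\sigma .
\]
\item For every $\delta\in(0,1)$ there is $\kappa>0$, depending only on $\delta$, such that the following holds w.h.p. For every $Y\in\R^{n\times n}$ and every $T\subseteq[n]^2$ with $|T|\ge\delta n^2$,
\[
\|AY-YB\|_F+\frac1n\sum_{(i,j)\in T}|Y_{ij}|\ge\kappa\|Y\|_\sigma .
\]
When $\sigma=0$ one can take $\kappa=c\delta^{108}$.
\end{enumerate}
\end{theorem}

To remove the trace condition we need the following lemma, which is proved in Appendix \ref{app:trace}.

\begin{lemma}\label{lem:trace}
For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, w.h.p., every $Y\in\R^{n\times n}$ satisfies
\[
\sigma|\Tr Y|/\sqrt n\le C_\epsilon\|L(Y)\|_F+\epsilon\|Y^\circ\|_F .
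\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $\|s\|=1$. Then $\zeta_s$ is symmetric, with $\E\zeta_s^2=1$ and $\E\zeta_s^4\le9$. H\"older's inequality gives $\E(\zeta_s)_-\ge1/6$. Given the $\xi_k$, the variable $\zeta_s$ is Gaussian with variance $v=\sum_ks_k^2\xi_k^2$. For $t>0$,
\[
\prob(v\le t)\le e^{1/2}\,\E e^{-v/(2t)}\le e^{1/2}(1+1/t)^{-1/2}.
\]
Hence $\prob(|\zeta_s|\le t)\le\prob(v\le t)+\sqrt t\le3\sqrt t$.

In case (i), put $Y=X$ and $\ell=0$. In case (ii), remove the diagonal from $T$, so that $|T|\ge\delta n^2/2$ for large $n$, and put $\ell=n^{-1}\sum_T|Y_{ij}|$. We claim that
\begin{equation}\label{eq:traceless}
\|L(Y^\circ)\|_F+\ell\ge\kappa_0\|Y^\circ\|_F,
\end{equation}
with $\kappa_0=c$ in case (i) and $\kappa_0=c\delta^{108}$ in case (ii). We may assume that $\|Y^\circ\|_F=1$.

In case (i), only the diagonal of $Y^\circ$ can be negative, so $\Av(nY^\circ)_-\le n^{-1/2}$. Theorem \ref{thm:gauss}, with $\psi(x)=x_-$ and a small absolute $\epsilon$, then forces $\|L(Y^\circ)\|_F>\epsilon^{36}$.

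In case (ii), take $t=(\delta/12)^2$, $\psi(x)=(t-|x|)_+$ and $\epsilon=c\delta^3$. If $\|L(Y^\circ)\|_F\le\epsilon^{36}$, Theorem \ref{thm:gauss} and the inequality $|x|\ge t-\psi(x)$ give
\[
\ell\ge\delta t/2-\Av\psi(nY^\circ)\ge\delta t/2-3t^{3/2}-C\epsilon\ge\delta t/8 .
\]
This proves \eqref{eq:traceless}. When $\sigma=0$ we have $L(Y^\circ)=L(Y)$, and the lower bounds follow.

In general $L(\id)=-\sigma Z$, so
\[
\|L(Y)-L(Y^\circ)\|_F\le2\sigma|\Tr Y|/\sqrt n .
\]
This gives the upper bound in (i). Combined with \eqref{eq:traceless} and Lemma \ref{lem:trace} for $\epsilon=\kappa_0/4$, it also gives
\[
\tfrac12\kappa_0\|Y^\circ\|_F\le(1+2C_\epsilon)\|L(Y)\|_F+\ell .
\]
Finally, $\sigma\|Y\|_F\le\|Y^\circ\|_F+\sigma|\Tr Y|/\sqrt n$, and we apply Lemma \ref{lem:trace} once more.
\end{proof}

\subsection{Dimension-free conditioning of the convex relaxations}\label{sec:growth}

\begin{theorem}\label{thm:growth}
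There is an absolute constant $\sigma_0>0$ with the following property. Let $A,B$ follow the CGW model, and suppose that either
\[
\calK=\simp\ \text{ and }\ n^{-1/2}\le\sigma\le1,\qquad\text{or}\qquad\calK=\calB_n\ \text{ and }\ n^{-1/2}\le\sigma\le\sigma_0 .
\]
Let $\hX$ be a solution of \eqref{eq:relax}. With high probability, the following hold.
\begin{enumerate}[label=(\roman*)]
\item We have $c\le n^2E(\hX)\le36$, and at least $cn^2$ entries of $\hX$ vanish.
\item Every $X\in\calK$ satisfies
\[
E(X)-E(\hX)\ge c\|X-\hX\|_\sigma^2\ge c\sigma^2\|X-\hX\|_F^2 .
\]
\item For every $\gamma\in(0,1/36]$ and every $k\ge0$, the PGD iterates \eqref{eq:pgd} satisfy
\[
\|X^{(k)}-\hX\|_F^2\le\frac C{\sigma^2n^2}(1+c\gamma\sigma^2)^{-k},\qquad
\frac{E(X^{(k+1)})}{E(\hX)}\le1+\frac C{\gamma\sigma^2}(1+c\gamma\sigma^2)^{-k}.
\]
\end{enumerate}
\end{theorem}

The difference $X-\hX$ has entries of both signs, so Theorem \ref{thm:pos}(i) does not apply to it. We will show that a constant fraction of the constraints carry large multipliers, and then use Theorem \ref{thm:pos}(ii).

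\begin{proof}
Put $e=n^2E(\hX)$. Comparing with $J/n^2$ gives $e\le36$. Since $\sigma\ge n^{-1/2}$,
\[
1=\langle J,\hX^\circ\rangle_F+\Tr\hX\le n\|\hX^\circ\|_F+\sqrt n\|\hX\|_F\le n\|\hX\|_\sigma .
\]
Theorem \ref{thm:pos}(i) now shows that
\begin{equation}\label{eq:value}
e\ge c,\qquad\|\hX\|_\sigma\le C/n .
\end{equation}

The optimality conditions read
\[
G:=n^2H(\hX)=\alpha\ones^T+\ones\beta^T+\Lambda,\qquad\Lambda\ge0,\qquad\Lambda\odot\hX=0,
\]
where $\alpha,\beta\in\R^n$ are constant vectors when $\calK=\simp$. Pairing with $\hX$ gives $\Av\alpha+\Av\beta=e$, and we normalize so that $\Av\beta=0$. Note that $\|G\|_{(2)}\le36$. For $X\in\calK$ we have
\begin{equation}\label{eq:gap}
E(X)-E(\hX)=\|L(X-\hX)\|_F^2+2n^{-2}\langle\Lambda,X\rangle_F .
\end{equation}

\begin{lemma}\label{lem:mult}
With high probability, at least $cn^2$ entries of $\Lambda$ exceed $c$.
\end{lemma}

\begin{proof}
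Let $w>0$ be a small constant. Let $P_a,Q_a$ be the spectral projections of $A,B$ on $[aw,(a+1)w)$, and put $p_a=\|P_a\ones\|^2/n$ and $q_a=\|Q_a\ones\|^2/n$. At most $C/w$ indices $a$ are relevant. Define
\[
M=\frac{\sum_aP_aJQ_a}{\sum_ap_aq_a}\quad\text{if }\calK=\simp,\qquad\qquad
M=\sum_{a:\,p_a>0}\frac{P_aJP_a}{p_a}\quad\text{if }\calK=\calB_n .
\]
In the first case $\Av M=1$. In the second case every row and column of $M$ has average $1$. We take $\sigma_0=w$ and claim that, w.h.p.,
\begin{equation}\label{eq:test}
\|L(M)\|_F\le C\sqrt w\,n,\qquad\|M\|_{(4)}\le C/w .
\end{equation}

By orthogonal invariance and the semicircle law, $p_a,q_a\ge cw$ for the intervals contained in $[-1,1]$. Thus $\sum_ap_aq_a\ge cw$, and $\|M\|_F^2\le Cn^2/w$ in both cases. We also have $\|L(M)\|_F\le w\|M\|_F$ in the first case, and $\|L(M)\|_F\le(w+3\sigma)\|M\|_F$ in the second. This gives the first bound.

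By invariance again, $P_a\ones=p_a\ones+\sqrt{np_a(1-p_a)}\,f$, where $f$ is a uniform unit vector orthogonal to $\ones$. Hence $\|P_a\ones\|_{(4)}\le C\sqrt{p_a}$ w.h.p., and similarly for $Q_a$. The triangle inequality gives the second bound.

For a large constant $K$, let $\alpha'=\max(\alpha,-K)$ and $\beta'=\max(\beta,-K)$ entrywise, and set
\[
\Lambda'=G-\alpha'\ones^T-\ones\beta'^T\le\Lambda .
\]
By \eqref{eq:value} and \eqref{eq:test}, we can fix $w$ so small that
\begin{equation}\label{eq:pair}
\Av(\Lambda'\odot M)=\langle L(\hX),L(M)\rangle_F-\Av\alpha'-\Av\beta'\le C\sqrt w-e\le-e/2 .
\end{equation}

Averaging $G_{ij}\ge\alpha_i+\beta_j$ over $j$, or over $i$, gives $\|\alpha_+\|_{(2)},\|\beta_+\|_{(2)}\le36$. Since $\alpha$ and $\beta$ have nonnegative averages, it follows that $\Av\alpha_-,\Av\beta_-\le36$. Consequently,
\[
\|\Lambda'\|_{(2)}\le108+2K,\qquad\|\Lambda'_-\|_{(2)}\le108 .
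\]
Moreover, $\Lambda'_-$ is supported on the truncated rows and columns, which form at most a fraction $72/K$ of the entries.

Let $\delta$ be the fraction of entries of $\Lambda'$ above a level $t>0$. Split the average in \eqref{eq:pair} according to whether an entry of $\Lambda'$ is negative, in $[0,t]$, or above $t$. H\"older's inequality gives
\[
e/2\le\|M\|_{(4)}\Big(108(72/K)^{1/4}+t+(108+2K)\delta^{1/4}\Big).
\]
Choosing $K$ large and $t$ small, we obtain $\delta\ge c$.
\end{proof}

Let $T$ be the set of entries given by Lemma \ref{lem:mult}. The matrix $\hX$ vanishes on $T$, which completes the proof of (i).

For (ii), put $Y=X-\hX$ and $y=\|Y\|_\sigma$. On $T$ we have $Y=X\ge0$. By \eqref{eq:gap} and Theorem \ref{thm:pos}(ii),
\[
E(X)-E(\hX)\ge\|L(Y)\|_F^2+\frac c{n^2}\sum_T|Y_{ij}|\ge c\min(y^2,y/n).
\]
This proves (ii) when $y\le C_1/n$, for any constant $C_1$. If $y>C_1/n$ and $C_1$ is large, then \eqref{eq:value} gives $\|X\|_\sigma\ge y/2$. Theorem \ref{thm:pos}(i) then yields $E(X)-E(\hX)\ge cy^2-36/n^2\ge cy^2/2$.

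For (iii), note that $E/2$ is convex and that its gradient $H$ is $36$-Lipschitz. The fundamental inequality for a projected gradient step \cite[Chapter 10]{Beck} gives
\[
\|X^{(k+1)}-\hX\|_F^2+\gamma\big(E(X^{(k+1)})-E(\hX)\big)\le\|X^{(k)}-\hX\|_F^2 .
\]
Both bounds follow from this inequality, (ii) and \eqref{eq:value}, since $\|X^{(0)}-\hX\|_F\le C/(\sigma n)$.
\end{proof}

\subsection{A spectral gap on faces, and exact recovery}\label{sec:rec}
We now turn to the adversarial model, in which $B=A+D$.

\begin{theorem}\label{thm:rec}
For every sufficiently small $\gamma>0$, there are $\epsilon>0$ and $C_\gamma<\infty$ such that a GOE matrix $A$ has the following property w.h.p. Let $X^*$ be any permutation matrix and $D$ any symmetric matrix with $\|D\|\le\epsilon$. Then Algorithm \ref{alg:face}, run on $A$ and $B={X^*}^T(A+D)X^*$ with any $N\ge C_\gamma\log n$, returns $X^*$ with probability $1-O(1/n)$ over $Y^{(0)}$.

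In particular, it achieves exact recovery w.h.p. in the CGW model for all $\sigma\le\epsilon/3$.
\end{theorem}

The proof has two parts. We first show that a face has a spectral gap if it omits many pairs but few true pairs. We then check that the face chosen by the algorithm is of this kind.

\begin{proposition}\label{prop:gap}
Fix $\delta\in(0,1)$, and let $\kappa=c\delta^{108}\le1$ be as in Theorem \ref{thm:pos}(ii). With high probability over $A$, the following holds for all $D$ with $\|D\|\le\epsilon$ and all $S\subseteq[n]^2$. Suppose that $S$ omits at least $\delta n^2$ pairs, that it omits at most $\beta n$ diagonal pairs, and that
\[
\omega:=(\epsilon+\sqrt\beta)/\kappa\le1/20 .
\]
Then the smallest eigenvalue of $H_S$ is at most $\kappa^2/4$, and all the others are at least $\kappa^2/2$. With a suitable sign, the unit bottom eigenvector $V$ satisfies $\|V-\id/\sqrt n\|_F\le12\omega$.
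\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:pos}(ii) with $\sigma=0$ and with $T$ the complement of $S$. Every $Y$ supported on $S$ satisfies
\begin{equation}\label{eq:face}
\|L(Y)\|_F\ge\|AY-YA\|_F-\epsilon\|Y\|_F\ge\kappa\|Y^\circ\|_F-\epsilon\|Y\|_F .
\end{equation}
The traceless matrices have codimension one. By the min-max principle, the second eigenvalue of $H_S$ is therefore at least $(\kappa-\epsilon)^2\ge\kappa^2/2$.

The matrix $Y=J_S\odot\id$ satisfies
\[
\|L(Y)\|_F\le\|D\|_F+6\|Y-\id\|_F\le(\epsilon+6\sqrt\beta)\sqrt n\le7\omega\kappa\|Y\|_F .
\]
Hence $\|L(V)\|_F\le7\omega\kappa\le\kappa/2$. By \eqref{eq:face}, $\|V^\circ\|_F\le8\omega$. Choosing the sign so that $\Tr V\ge0$, we get $\|V-\id/\sqrt n\|_F\le\sqrt2\|V^\circ\|_F\le12\omega$.
\end{proof}

\begin{lemma}\label{lem:first}
Fix a sufficiently small $\gamma>0$, and suppose that $37\epsilon^2\le e^{-1/\gamma}$. With high probability over $A$, the following holds for all $D$ with $\|D\|\le\epsilon$. The support of $X^{(1)}$ omits at least $e^{-2/\gamma}n^2$ pairs, and at most $(e^{-1/(50\gamma^2)}+37\epsilon^2)n$ diagonal pairs.
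\end{lemma}

\begin{proof}
Put $g=A\ones$, $h=A^2\ones-\ones$, $g'=B\ones$ and $h'=B^2\ones-\ones$. Then
\[
n^2X^{(1)}_{ij}=(t+\gamma\Phi_{ij})_+,\qquad\Phi_{ij}=2g_ig_j'-h_i-h_j',
\]
where $t$ makes the average of these entries equal to $1$. Since $\Phi=2J-H(J)$, we have $\Av|\Phi|\le38$. Hence $t\in[1/2,3/2]$ when $\gamma\le1/76$.

The empirical law of the pairs $(g_i,h_i)$ converges in probability to the standard Gaussian law on $\R^2$. Indeed, $\ones^TA^k\ones/n$ converges to the $k$-th semicircle moment, so the Gram matrix of $(\ones,g,h)/\sqrt n$ tends to the identity. By orthogonal invariance, orthonormalizing $g,h$ against $\ones$ gives a uniformly random orthonormal pair in $\ones^\perp$, and the convergence follows.

We have $\|g'-g\|\le\epsilon\sqrt n$ and $\|h'-h\|\le6\epsilon\sqrt n$. Call $j$ regular if $|g_j'-g_j|\le1$ and $|h_j'-h_j|\le1$. All but $37\epsilon^2n$ indices are regular.

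For small $\gamma$, Gaussian tail estimates show that at least $e^{-1/\gamma}n$ indices $i$ have $g_i\ge\gamma^{-1/2}$ and $h_i\ge0$. Likewise, at least $2e^{-1/\gamma}n$ indices $j$ have $g_j\le-\gamma^{-1/2}-1$ and $h_j\ge1$, and at least $e^{-1/\gamma}n$ of these are regular. For such $i$ and regular $j$, we have $\Phi_{ij}\le-2/\gamma$, so $X^{(1)}_{ij}=0$.

On the diagonal, a regular index satisfies $2g_ig_i'\ge-(g_i-g_i')^2/2\ge-1/2$, and hence $\Phi_{ii}\ge-2h_i-3/2$. If $X^{(1)}_{ii}=0$, then $\Phi_{ii}\le-1/(2\gamma)$, which forces $h_i\ge1/(5\gamma)$. This happens for at most $e^{-1/(50\gamma^2)}n$ indices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
By Lemma \ref{lem:first}, we may take $\delta=e^{-2/\gamma}$ and $\beta=e^{-1/(50\gamma^2)}+37\epsilon^2$ in Proposition \ref{prop:gap}. Then
\[
\omega\le Ce^{216/\gamma}\big(e^{-1/(100\gamma^2)}+\epsilon\big).
\]
Choosing first $\gamma$ and then $\epsilon$ small, we obtain $\omega\le10^{-3}$.

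\paragraph{Convergence on the face.}
With probability $1-O(1/n)$, we have $|\langle Y^{(0)},V\rangle_F|\ge1/n$ and $\|Y^{(0)}\|_F\le2n$. The spectrum of $\gamma H_S$ lies in $[0,1]$. The ratio between the components of $Y^{(N)}$ orthogonal and parallel to $V$ is therefore at most $2n^2(1-\gamma\kappa^2/4)^N$. This is at most $2/n$ when $N\ge12\log n/(\gamma\kappa^2)$. For large $n$, the matrix $M=\sqrt n\,|Y^{(N)}|/\|Y^{(N)}\|_F$ then satisfies
\[
\|M-\id\|_F\le0.013\sqrt n .
\]

\paragraph{The first rounding.}
At most $n/800$ entries of $M-\id$ have absolute value $1/2$ or more. Suppose that $\greedy$ does not select $(i,i)$. Then either $M_{ii}\le1/2$, or it selects an off-diagonal entry larger than $1/2$ in row $i$ or column $i$. Each exceptional entry accounts for at most two indices. Hence the set $F$ of indices moved by $\Pi$ has $|F|\le n/400$.

\paragraph{The second rounding.}
By Gaussian moment bounds and a union bound, w.h.p. $\max_{i,j}|(A^2-\id)_{ij}|=o(1)$ and $\max_i\sum_kA_{ik}^4\le4/n$. Write
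\[
A\Pi B=A^2+A(\Pi-\id)A+A\Pi D .
\]
The entries of the last term are at most $3\epsilon$ in absolute value. The matrix $\Pi-\id$ is supported on $F\times F$ and has norm at most $2$. The entries of the middle term are thus bounded by
\[
2\max_i\sum_{k\in F}A_{ik}^2\le2\sqrt{4|F|/n}\le1/5 .
\]
Every entry of $A\Pi B-\id$ is therefore smaller than $1/3$ in absolute value, and $\greedy(A\Pi B)=\id$.
\end{proof}

\begin{remark}[Comparison with a ridge penalty]
A ridge penalty shifts all the eigenvalues of $H$ by the same amount, so it cannot separate $X^*$ from the other soft directions. Restricting to a face lifts every soft direction except one. In this sense positivity is a stronger regularizer than the penalty in GRAMPA.
\end{remark}

\section{Concluding remarks}
We showed that the soft directions of the graph matching objective that are orthogonal to the hidden permutation are all incompatible with nonnegativity. As a result, the unregularized relaxations are conditioned independently of the dimension, and a single face of the simplex reveals the permutation at constant noise. Several questions remain.
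\begin{itemize}
\item Up to which noise level does $\hX$ itself round to $X^*$? This requires entrywise estimates, which our Frobenius-norm bounds do not give.
\item By Theorem \ref{thm:growth}(i), the optimal face omits a constant fraction of the pairs. If it retains nearly all the true pairs for small constant $\sigma$, then Proposition \ref{prop:gap} applies to it as well. We do not know whether this is so.
\item Theorem \ref{thm:gauss} relies on orthogonal invariance. Extending it to centered Erd\H{o}s--R\'enyi graphs would need another way to count approximate eigenvectors.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{lem:diag}}\label{app:diag}
We keep the notation of the proof of Theorem \ref{thm:gauss}. Consider the orthogonal projection $\mathcal P(M)=\sum_{|a-b|\le1}P_aMQ_b$ on matrices, and define
\[
F(O)=\max_{\|d\|=1,\ d\perp\ones}\|\mathcal P(O^T\diag(d)O)\|_F .
\]
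If $Y$ is admissible, then $\|Y_0-\mathcal P(Y_0)\|_F\le\|L(Y)\|_F/\eta\le\eta^2$. Its diagonal $d$ is orthogonal to $\ones$, so
\[
\|d\|^2=\langle Y_0,O^T\diag(d)O\rangle_F\le(F(O)+\eta^2)\|d\| .
\]
It suffices to prove that $F\le C\eta^{1/4}=C\epsilon^3$ w.h.p. The function $F$ is $2$-Lipschitz for the Frobenius norm. Concentration on $SO(n)$ \cite[Section 4.4]{AGZ} gives $\prob(F\ge\E F+t)\le2e^{-cnt^2}$. We therefore only need to show that $\E F^2\le C\sqrt\eta$.

Let $x_i^T$ be the rows of $O$, and put $M_i=\mathcal P(x_ix_i^T)$. Let $K_{ij}=\langle M_i,M_j\rangle_F=x_j^TM_ix_j$ and $\bar K=\E K_{12}$. Then
\begin{equation}\label{eq:K}
F^2\le\|K-\bar KJ\|\le\max_iK_{ii}+|\bar K|+\Big(\sum_{i\ne j}(K_{ij}-\bar K)^2\Big)^{1/2}.
\end{equation}
The diagonal entries satisfy
\[
K_{ii}=\sum_{|a-b|\le1}\|P_ax_i\|^2\|Q_bx_i\|^2\le\min\big(1,3\max_a\|P_ax_i\|^2\big).
\]
Each $P_a$ has rank at most $\eta n$. Concentration on the sphere and a union bound give $\E\max_iK_{ii}\le C\eta$.

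For the other entries, recall that a uniform unit vector $y\in\R^p$ satisfies $\operatorname{Var}(y^TMy)\le2\|M\|_F^2/p^2$. Given $x_1$, the vector $x_2$ is uniform on the unit sphere of $x_1^\perp$. Hence
\[
\operatorname{Var}(K_{12}\mid x_1)\le\frac{2K_{11}}{(n-1)^2},\qquad
\E[K_{12}\mid x_1]=\frac{x_1^T\mathcal P(\id)x_1-K_{11}}{n-1}.
\]
Since $\|\mathcal P(\id)\|_F^2\le n$, the variable $x_1^T\mathcal P(\id)x_1$ has mean in $[0,1]$ and variance at most $2/n$. Also $\operatorname{Var}K_{11}\le\E K_{11}\le C\eta$. Thus $|\bar K|\le1/(n-1)$ and $\operatorname{Var}K_{12}\le C\eta/n^2$ for large $n$. Taking expectations in \eqref{eq:K} finishes the proof. \qed

\section{Proof of Lemma \ref{lem:trace}}\label{app:trace}
Write $\tau=\Tr Y/n$, and let $a_1,\dots,a_n$ be an orthonormal eigenbasis of $A$. In this basis, $Z$ is still a GOE matrix independent of $A$. Let $w=c\epsilon^2$, with $c$ small.

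\paragraph{The case $\sigma\le w$.}
Let $V$ be the orthogonal projection of $Z$ onto the span of the matrices $a_ka_l^T$ with $|\lambda_k-\lambda_l|\le w$. There are at least $cwn^2$ such pairs, so $\|V\|_F^2\ge cwn$ w.h.p. Moreover, $\|AV-VA\|_F\le w\|V\|_F$. Take the inner product of
\[
L(Y)=AY^\circ-Y^\circ A-\sigma Y^\circ Z-\sigma\tau Z
\]
with $V$, and divide by $\|V\|_F$. This gives
\[
\sigma|\tau|\,\|V\|_F\le\|L(Y)\|_F+(w+3\sigma)\|Y^\circ\|_F .
\]
Hence $\sigma|\tau|\sqrt n\le Cw^{-1/2}\|L(Y)\|_F+C\sqrt w\|Y^\circ\|_F$, as required.

\paragraph{The case $\sigma>w$.}
Fix a small $v>0$, and let $\mathcal Q$ be the spectral projection of $L$ on $[-v,v]$. Put $z_k=\lambda_k+\mathrm iv$. The indicator of $|x-\lambda_k|\le v$ is at most $2v\operatorname{Im}(x-z_k)^{-1}$, so
\[
\|\mathcal Q(\id)\|_F^2\le2v\sum_k\operatorname{Im}a_k^T(B-z_k)^{-1}a_k .
\]
Work in the basis $(a_k)$. Let $B^{(k)}$ be the minor of $B$ without row and column $k$, and let $\sigma b_k$ be the off-diagonal part of its $k$-th column. Let $R_k$ be the spectral projection of $B^{(k)}$ on $[\lambda_k-v,\lambda_k+v]$. The Schur complement formula gives
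\[
|a_k^T(B-z_k)^{-1}a_k|\le\frac1{\sigma^2\operatorname{Im}b_k^T(B^{(k)}-z_k)^{-1}b_k}\le\frac{2v}{\sigma^2\|R_kb_k\|^2}.
\]

We have $|\lambda_k|\le2+o(1)$, and the spectrum of $B$ follows a semicircle law with radius in $[2,3]$. By interlacing, w.h.p. every $R_k$ has rank at least $cv^{3/2}n$. The vector $b_k\sim N(0,\id/n)$ is independent of $R_k$, so w.h.p. $\|R_kb_k\|^2\ge cv^{3/2}$ for all $k$. It follows that
\[
\|\mathcal Q(\id)\|_F^2\le Cn\sqrt v/w^2\le\epsilon^2n/4,
\]
provided that $v$ is small enough in terms of $\epsilon$.

Finally, split $\tau n=\langle Y,\id\rangle_F$ along the range of $\mathcal Q$ and its orthogonal complement. We obtain
\[
|\tau|\sqrt n\le\frac\epsilon2\|Y\|_F+\frac{\|L(Y)\|_F}v
\le\frac\epsilon2\big(\|Y^\circ\|_F+|\tau|\sqrt n\big)+\frac{\|L(Y)\|_F}v .
\]
Rearranging and using $\sigma\le1$ proves the lemma. \qed

\end{document}
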